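# Oracle-Efficient Private Learning with Public Data over Unbounded Label Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled public data makes every VC class privately learnable, because the class has few behaviors on the public points. This argument fails when labels come from an infinite set, such as all strings, since the labels must then be discovered from the private data. We show that the size of the label set does not matter. For every multiclass problem of graph dimension $d$, we give an oracle-efficient, approximately private agnostic learner. Its private sample complexity is nearly linear in $d$, polylogarithmic in the density ratio between the private and public distributions, and independent of the number of labels. In the realizable case we obtain the optimal rate up to logarithmic factors. Without the efficiency requirement, we show that every learnable multiclass problem is privately learnable with unlabeled public data, and we determine its realizable private sample complexity up to logarithmic factors.

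## 1 Introduction

Differential privacy [DMNS06] restricts what can be learned. Even thresholds on the real line have no private learner [ALMM19]. A small public sample of *unlabeled* points removes this obstruction for every VC class [BNS15, ABM19].

Block, Bun, Desai, Shetty and Wu [BBDSW24] showed that this can be done efficiently given an oracle for empirical risk minimization (ERM). Their algorithms also tolerate distribution shift, provided that the private marginal has density at most $1/\sigma$ with respect to the public one. For complexity $d$, excess error $\alpha$ and privacy parameter $\varepsilon$, they use $\widetilde O(d^5/(\sigma^{12}\alpha^{14}\varepsilon^3))$ private samples for regression. For binary classification they use $\widetilde O(d^2/(\sigma^4\alpha^5\varepsilon))$, and the dependence on $\alpha$ improves to $\alpha^{-4}$ under approximate privacy. They asked whether an oracle-efficient learner can have optimal sample complexity.

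These methods either enumerate the behaviors of the class on the public points, or add noise in every direction in which those behaviors vary. Neither is possible when the inputs are prompts and the labels are free-form responses. Consider the constant functions into an infinite label set. One labeled example suffices to learn them. Yet they have infinitely many behaviors on a single public point, and no unlabeled sample says which ones matter. This raises the following question: *does unlabeled public data still permit efficient private learning when the relevant labels are themselves secret?*

We show that it does.

**Theorem 1** (Informal version of Theorems 2–4). *Let $\mathcal F$ be a class of functions into any countable label set.*

1. *If $\mathcal F$ has graph dimension $d$, it has an oracle-efficient $(\varepsilon,\delta)$-private learner using $\widetilde O(d/(\alpha^3\varepsilon))$ private samples in the agnostic case and $\widetilde O(d/(\alpha\varepsilon))$ in the realizable case.*
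2. *If $\mathcal F$ is learnable at all, it is privately and agnostically learnable with unlabeled public data. Its realizable private sample complexity is $\widetilde\Theta(s/(\alpha\varepsilon))$, where $s\ge2$ is its non-private sample complexity at constant error.*

*The displayed bounds are polylogarithmic in $1/\sigma$ and do not depend on the number of labels.*

With two labels, part 1 settles the question of [BBDSW24] for realizable learning under approximate privacy. The same algorithm improves their regression bound to $\widetilde O(d/(\alpha^3\varepsilon))$. It also gives a learner for sparse concepts that needs no public data.

The results have three limitations. Our agnostic bound scales as $\alpha^{-3}$, whereas inefficient binary learners achieve $\alpha^{-2}$. The learners in part 2 are not efficient. Finally, we obtain only approximate privacy, which is unavoidable for infinite label sets (Remark 1).

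### 1.1 Related Work

**Private learning with public data.** The cover-based learners of [BNS15, ABM19] were extended to finite label sets by Hopkins et al. [HKLM22] and to real-valued classes by Ullah et al. [UMBGA24]. Logarithmic dependence on $1/\sigma$ was known for inefficient binary learners [HRS20]. The closest method that can handle unbounded labels is to label public points by a vote of non-private teachers [BTT18, LZCW21]. Its known analyses use order $d^{3/2}$ samples, and in the general agnostic case they guarantee only a constant multiple of the optimal error.

**Oracle efficiency.** Neel, Roth and Wu [NRW19] gave oracle-efficient private learners for classes with small separator sets. Block and Shetty [BS25] obtained sharper rates for classes whose members are well separated. We assume neither condition.

**Unbounded domains.** Thresholded noisy counts are the standard way to release items from an unknown universe [KKMN09, GGK+20]. Recent work learns binary Littlestone classes with nearly linear sample complexity [MY26] and shows that learnable distribution classes are privately learnable [AAB+26]. Non-private learnability over infinite label sets was characterized by Brukhim et al. [BCDMY22].

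**Techniques.** Perturbing a strongly convex minimizer goes back to [CMS11], and [BBDSW24] apply it to predictions on public points. Repeated halving is classical in discrepancy theory [MWW93], and sampling coordinates at geometric rates is classical in streaming [IW05]. Our main algorithm interleaves these steps so that mass too diffuse to release is carried forward until it becomes releasable. We also use smooth boosting, in the spirit of [BCS20], and sample compression [LW86, DMY16].

## 2 Preliminaries

Let $\mathcal X$ be the feature space and $\mathcal Y$ a countable label set. A learner receives a private sample $\mathcal D\sim\nu^n$ from a distribution $\nu$ on $\mathcal X\times\mathcal Y$, and independent public points $Z_1,\dots,Z_m\sim\mu$. The marginal $\nu_x$ is *$\sigma$-smooth* if $d\nu_x/d\mu\le1/\sigma$. We make the usual measurability assumptions.

**Definition 1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if, for every public sample, every event $E$, and all $\mathcal D,\mathcal D'$ differing in one record,
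$$\mathbb P(\mathcal A(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta .$$

It is convenient to maximize rewards rather than minimize losses.

**Definition 2.** A class $\mathcal R$ of rewards $r:\mathcal X\times\mathcal Y\to[0,1]$ is *$B$-sparse* if every $r(x,\cdot)$ is nonzero on at most $B$ labels. It has *complexity* $d\ge1$ if, for every finite sequence of examples $u_i$ and real coefficients $a_i$,
$$\mathbb E\sup_{r\in\mathcal R}\Big|\sum_i\chi_ia_i\,r(u_i)\Big|\le\sqrt d\,\|a\|_2,\tag{1}$$
where the $\chi_i$ are independent uniform signs. An *$(\alpha,\beta)$-learner* outputs $\hat r$ with $\mathbb E_\nu\hat r\ge\sup_{r\in\mathcal R}\mathbb E_\nu r-\alpha$ with probability at least $1-\beta$.

For $\mathcal F\subseteq\mathcal Y^{\mathcal X}$, the rewards $r_f(x,y)=\mathbf 1[f(x)=y]$ are $1$-sparse. Their VC dimension is the *graph dimension* of $\mathcal F$. A class of VC dimension $v$ has complexity $O(v)$. This follows from Dudley's integral and Haussler's packing bound, applied to the measure with weights $a_i^2/\|a\|_2^2$.

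**Definition 3.** The *ERM oracle* maps finitely many examples $u_i$ and real weights $w_i$ to a maximizer of $\sum_iw_ir(u_i)$ over $\mathcal R$. For a returned $r$ and any $x$, one can list the nonzero values of $r(x,\cdot)$. An algorithm is *oracle-efficient* if it uses $\mathrm{poly}(n,m,B)$ oracle calls, evaluations, label comparisons and arithmetic operations.

For classification, this is the weighted ERM oracle used in [BBDSW24].

We use four standard facts.

- **(F1)** For $\varepsilon<1$, adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-private. Privacy parameters add under adaptive composition [DR14].
- **(F2)** Given $N$ candidates with costs of sensitivity one, the $\varepsilon$-private exponential mechanism has excess cost at most $(2/\varepsilon)\ln(N/\beta)$ with probability $1-\beta$ [MT07].
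- **(F3)** For $\varepsilon\le1$, running a $(1,\delta)$-private algorithm on $n$ records sampled without replacement from $\lceil2n/\varepsilon\rceil$ records is $(\varepsilon,\delta)$-private [BBG18].
- **(F4)** Under (1), with probability $1-e^{-\Lambda}$, the empirical means of all rewards on $N$ independent examples are within $2\sqrt{d/N}+\sqrt{\Lambda/(2N)}$ of their expectations. This follows from symmetrization and McDiarmid's inequality.

By (F3), it suffices to construct learners with $\varepsilon=1$. Smoothness enters only through the following coupling, familiar from smoothed online learning [HRS21].

**Lemma 1** (Hidden sample). *Suppose that $\nu_x$ is $\sigma$-smooth and $m\ge(2k+8\Lambda)/\sigma$. There is a sample $A\sim\nu^k$, with $(A,Z)$ independent of $\mathcal D$, such that with probability $1-e^{-\Lambda}$ the features of $A$ occur at $k$ distinct positions of the public sample.*

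*Proof.* Extend the public sample to an infinite sequence. Mark $Z_j$ with probability $\sigma\frac{d\nu_x}{d\mu}(Z_j)$ and give it a label drawn from $\nu(\cdot\mid Z_j)$. Let $A$ consist of the first $k$ marked examples. The number of marks among the first $m$ positions is $\mathrm{Bin}(m,\sigma)$, so a Chernoff bound finishes the proof. ∎

The hidden sample is used only in the analysis.

**Notation.** Let $P_n$ be the empirical distribution of $\mathcal D$. For a signed measure $w$, write $w(r)=\int r\,dw$ and $\|w\|_{\mathcal R}=\sup_r|w(r)|$. Let $U=[m]\times\mathcal Y$, and call its elements *pairs*. All vectors indexed by $U$ are finitely supported, and a vector $\rho$ also denotes the measure $\sum_{j,y}\rho_{j,y}\delta_{(Z_j,y)}$. The notation $\widetilde O$ hides factors polylogarithmic in the complexity parameter and in $B,1/\sigma,1/\alpha,1/\beta,1/\delta$.

## 3 Algorithms for Private Learning with Sparse Rewards

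Our learner builds a weighted labeled data set on the public points and runs ERM on it. It repeats three steps.

1. **Fit.** Find a vector of small Euclidean norm that accounts for the part of $P_n$ not yet represented. Strong convexity makes this vector stable.
2. **Release.** Publish its large entries with noise. Small entries are withheld, since their labels could identify a record.
3. **Halve.** Discard a random half of the pairs.

The difficulty is that the regularizer favors spreading mass over many labels and many irrelevant public points. Almost all of the mass may therefore be withheld. Halving deals with this. The withheld vector has small entries, so doubling a random half of it changes every reward only slightly. It thus remains representable on the surviving pairs.

After logarithmically many rounds, no surviving pair lies in the support of a fixed near-optimal reward. All of the mass that this reward needs must then have been released.

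> **Algorithm 1: $\mathsf{Release}(\rho;\theta,L)$**
>
> 1. For each $u$ with $\rho_u\ge\theta/4$, draw $\xi_u\sim\mathcal N(0,\theta^2/(32L))$ independently and set $o_u=(\rho_u+\xi_u-\theta/2)_+$.
> 2. Set all other entries to zero and output $o$.

The main algorithm uses the parameters
$$T=\Big\lceil\log_2\frac{4mB}{\beta}\Big\rceil,\quad \gamma=\frac{\alpha}{13T},\quad \Lambda=\ln\frac{20T}{\beta},\quad k=\Big\lceil\frac{8(d+2\Lambda)}{\gamma^2}\Big\rceil,$$
$$\theta=\frac1k,\quad \eta=\frac{\gamma k}{4},\quad \delta_0=\frac{\min(\delta,\beta/4)}{T},\quad L=\ln\frac{320k}{\delta_0}.$$

> **Algorithm 2: Fit, Release and Halve**
>
> 1. Set $U_0=U$ and $\hat\rho_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - Let $C_t=\{\rho\ge0:\operatorname{supp}\rho\subseteq U_t,\ \|\rho\|_1\le1+t\gamma\}$.
>    - Find $\rho_t\in C_t$ minimizing, to additive error $1/n$,
>    $$G_t(\rho)=\|P_n-\hat\rho_t-\rho\|_{\mathcal R}+\eta\|\rho\|_2^2 .$$
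>    - Set $\hat\rho_{t+1}=\hat\rho_t+\mathsf{Release}(\rho_t;\theta,L)$.
>    - Form $U_{t+1}$ by keeping each pair of $U_t$ independently with probability $1/2$.
> 3. Call the oracle on $\hat\rho_T$ and output $\hat r\in\arg\max_r\hat\rho_T(r)$.

The sets $U_t$ may be infinite. The coins of a pair are tossed only when they are needed.

**Theorem 2.** *Let $\mathcal R$ be $B$-sparse with complexity $d$, and let $\alpha,\beta,\delta\in(0,1)$. If $n\ge1536\,T^2L^2k/\gamma$, then Algorithm 2 is $(1,\delta)$-private and oracle-efficient. If also $m\ge4k/\sigma$ and $\nu_x$ is $\sigma$-smooth, it is an $(\alpha,\beta)$-learner.*

*Consequently, for every $\varepsilon\in(0,1]$, there is a proper, oracle-efficient, $(\varepsilon,\delta)$-private learner with*
$$n=\widetilde O\Big(\frac{d}{\alpha^3\varepsilon}\Big),\qquad m=\widetilde O\Big(\frac{d}{\sigma\alpha^2}\Big).$$

Privacy holds whether or not the data are smooth. Taking $B=1$ gives agnostic multiclass learning over any countable label set. Two further consequences are proved in Appendix B.

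**Corollary 1** (Regression). *Let $\mathcal F:\mathcal X\to[-1,1]$ satisfy $\mathbb E\sup_f\sum_{i\le N}g_if(x_i)\le\sqrt{dN}$ for all finite sequences $x_1,\dots,x_N$, where the $g_i$ are standard Gaussians and $d\ge1$. Let the loss be convex and $\lambda$-Lipschitz in the prediction, with $\lambda\ge1$. Then $\widetilde O(\lambda^3d/(\alpha^3\varepsilon))$ private samples suffice for oracle-efficient private learning under $\sigma$-smooth shift.*

**Corollary 2** (No public data). *Let $\mathcal F$ be a family of subsets of a countable domain, each of size at most $B$, with VC dimension $d$. Then $\mathcal F$ has an oracle-efficient $(\varepsilon,\delta)$-private realizable learner using $\widetilde O(d/(\alpha^3\varepsilon))$ samples and no public data.*

The sample size in Corollary 2 is polylogarithmic in $B$. Such a class can be infinite and have Littlestone dimension $B$, as the rooted paths of length $B$ in an infinitely branching tree show. The bound therefore follows neither from the cardinality bound nor from [MY26].

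**Remark 1.** Pure privacy is impossible for infinite $\mathcal Y$. Take $\mathcal X$ to be one point and $\mathcal F$ to be the constants. By group privacy, an $(\varepsilon,0)$-private learner run on a fixed data set would predict each label with probability at least $e^{-\varepsilon n}(1-\beta)$. These probabilities cannot sum to one.

## 4 Analysis Techniques

We now prove the privacy and accuracy claims of Theorem 2. The implementation is given in Appendix A.

### 4.1 Stability Analysis

**Lemma 2.** *Let $x$ be an affine map from a convex set $C$ into $\ell_2$. Let $c,c'$ be nonnegative convex functions on $C$ with $|c-c'|\le\tau$. Suppose that $p$ and $p'$ minimize $G=c+\eta\|x\|_2^2$ and $G'=c'+\eta\|x\|_2^2$, respectively, to additive error $\tau$. Then*
$$\|x(p)-x(p')\|_2^2\le6\tau/\eta .$$

*Proof.* Write $\Delta=\|x(p)-x(p')\|_2$. Evaluating both objectives at $(p+p')/2$ and using the parallelogram law gives
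$$\inf G+\inf G'\le\tfrac12\big(G(p)+G(p')+G'(p)+G'(p')\big)-\tfrac\eta2\Delta^2 .$$
Since $|G-G'|\le\tau$, the first term on the right is at most $G(p)+G'(p')+\tau$. This is at most $\inf G+\inf G'+3\tau$. ∎

### 4.2 Output Perturbation Analysis

**Lemma 3.** *Let $S\ge\theta>0$, let $\varepsilon_0,\delta_0\in(0,1)$, and set $L=\ln(160S/(\theta\delta_0))$. Consider nonnegative vectors of $\ell_1$-norm at most $S$.*

1. *The output $o$ of Algorithm 1 has at most $4S/\theta$ nonzero entries. With probability at least $1-\delta_0$, it satisfies $0\le\rho_u-o_u<\theta$ for every $u$.*
2. *If $\|\rho-\rho'\|_2\le\varepsilon_0\theta/(8L)$, then the outputs on $\rho$ and $\rho'$ are $(\varepsilon_0,\delta_0)$-indistinguishable.*

*Proof.* At most $4S/\theta$ entries receive noise, and $\mathbb P(|\xi_u|>\theta/4)\le2e^{-L}$. On any set of at most $8S/\theta$ entries, all noise variables are therefore at most $\theta/4$ in magnitude, except with probability $\delta_0/10$. On this event, $0\le\rho_u-o_u\le3\theta/4$ for all $u$. This proves the first claim.

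For the second, let $W$ be the set of entries where $\rho$ or $\rho'$ is at least $\theta/4$, so that $|W|\le8S/\theta$. Consider the ideal mechanism that adds noise and thresholds on all of $W$, and outputs zero elsewhere. By (F1), its outputs on $\rho$ and $\rho'$ are $(\varepsilon_0,\delta_0/2)$-indistinguishable.

On either input, the ideal and actual outputs differ only if an entry smaller than $\theta/4$ receives noise larger than $\theta/4$. This has probability at most $\delta_0/10$. The total additive privacy term is at most $\delta_0/2+(1+e)\delta_0/10\le\delta_0$. ∎

*Proof of privacy in Theorem 2.* Fix the public sample and all sets $U_t$, which are independent of $\mathcal D$. Given the earlier releases, the set $C_t$ is fixed, and replacing one record changes $G_t$ by at most $1/n$ everywhere. Lemma 2 bounds the squared sensitivity of $\rho_t$ by
$$\frac6{\eta n}=\frac{24}{\gamma kn}\le\Big(\frac{\theta}{8TL}\Big)^2 .$$
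By Lemma 3 with $S=2$, each round is $(1/T,\delta_0)$-private. Composition gives $(1,\delta)$-privacy, and the last oracle call is post-processing. ∎

### 4.3 Learning Guarantees and Concluding the Proof

The next lemma shows that withheld mass survives halving.

**Lemma 4.** *Let $b\ge0$ satisfy $\|b\|_\infty\le\theta$ and $\|b\|_1\le2$. Set $b'_u=(1+\chi_u)b_u$ for independent uniform signs $\chi_u$. With probability at least $1-2e^{-\Lambda}$,*
$$\|b'-b\|_{\mathcal R}\le\gamma\qquad\text{and}\qquad\|b'\|_1\le\|b\|_1+\gamma .$$

*Proof.* We have $\|b\|_2^2\le2\theta$. Changing $\chi_u$ changes $\|b'-b\|_{\mathcal R}$ by at most $2b_u$. By (1) and McDiarmid's inequality, with probability $1-e^{-\Lambda}$,
$$\|b'-b\|_{\mathcal R}\le\sqrt{2\theta}\,\big(\sqrt d+\sqrt{2\Lambda}\big)\le\sqrt{4(d+2\Lambda)/k}\le\gamma .$$
By Hoeffding's inequality, $\sum_u\chi_ub_u\le\sqrt{4\theta\Lambda}\le\gamma$ with probability $1-e^{-\Lambda}$. ∎

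**Lemma 5.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\beta/2$. We have $\|P_n-\nu\|_{\mathcal R}\le\gamma$, and for each $t=0,\dots,T$ there is $a_t\in C_t$ with*
$$\|a_t\|_\infty\le2\theta,\qquad\|P_n-\hat\rho_t-a_t\|_{\mathcal R}\le(3t+2)\gamma.\tag{2}$$

*Proof.* Since $4k\ge2k+8\Lambda$, Lemma 1 provides a hidden sample of size $k$. Let $a_0$ put weight $1/k$ on each of its $k$ distinct pairs. By (F4) and $n\ge k$, both $a_0$ and $P_n$ are within $\gamma$ of $\nu$ in $\|\cdot\|_{\mathcal R}$. This proves (2) for $t=0$, with failure probability at most $3e^{-\Lambda}$.

Suppose that (2) holds at time $t$. Then $\eta\|a_t\|_2^2\le4\eta\theta=\gamma$. Comparing $\rho_t$ with $a_t$, and using $1/n\le\gamma$, gives
$$\|P_n-\hat\rho_t-\rho_t\|_{\mathcal R}\le G_t(a_t)+1/n\le(3t+4)\gamma .$$
Let $b_t=\rho_t-(\hat\rho_{t+1}-\hat\rho_t)$ be the withheld vector. It includes the error caused by the Gaussian noise, so we have the exact identity
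$$P_n-\hat\rho_{t+1}-b_t=P_n-\hat\rho_t-\rho_t .$$
By Lemma 3, except with probability $\delta_0$, we have $0\le b_t\le\rho_t$ and $\|b_t\|_\infty\le\theta$.

Define $a_{t+1}=2b_t\mathbf 1_{U_{t+1}}$. The vector $b_t$ is supported in $U_t$ and is determined before the coins that form $U_{t+1}$ are tossed. Lemma 4 therefore applies conditionally on the past. It gives $a_{t+1}\in C_{t+1}$ and proves (2) at time $t+1$.

The total failure probability is at most $(2T+3)e^{-\Lambda}+T\delta_0\le\beta/2$. ∎

*Proof of accuracy in Theorem 2.* Fix $r^\star$, depending only on $\nu$, with $\nu(r^\star)\ge\sup_r\nu(r)-\gamma$. At most $mB$ pairs $(j,y)$ have $r^\star(Z_j,y)>0$. The probability that any of them lies in $U_T$ is at most $mB2^{-T}\le\beta/4$.

Suppose that none does, and that the event of Lemma 5 holds. Then $a_T(r^\star)=0$, while $a_T(r)\ge0$ for every $r$. With $E=(3T+2)\gamma$, inequality (2) yields
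$$P_n(\hat r)\ge\hat\rho_T(\hat r)-E\ge\hat\rho_T(r^\star)-E\ge P_n(r^\star)-2E .$$
Hence $\sup_r\nu(r)-\nu(\hat r)\le2E+3\gamma=(6T+7)\gamma\le\alpha$.

Finally, $k$ is polylogarithmic in $m$, so the condition $m\ge4k/\sigma$ is met by some $m=\widetilde O(d/(\sigma\alpha^2))$. The stated bound on $n$ follows from (F3). ∎

## 5 Differentially Private Multiclass Classification

A distribution is *realizable* if its labels are given by some $f\in\mathcal F$. In this case the mild dependence on $\sigma$ has a further use. Boosting can be run with reweightings of density $\widetilde O(1/\alpha)$, and each reweighting is just another distribution shift.

**Theorem 3.** *Every class of graph dimension $d\ge1$ has an oracle-efficient $(\varepsilon,\delta)$-private learner for realizable $\sigma$-smooth distributions with*
$$n=\widetilde O\Big(\frac d{\alpha\varepsilon}\Big),\qquad m=\widetilde O\Big(\frac d{\sigma\alpha}\Big).$$
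*Its output is a plurality vote of $O(\log(2/\alpha))$ members of the class.*

The proof is in Appendix C.

With infinitely many labels, a learnable class can have infinite graph dimension, and ERM can fail to learn it [DS14]. To cover all classes, let $s(\mathcal F)$ be the least $s\ge1$ such that some prediction rule, given $s$ examples from any realizable distribution, errs on a fresh example with probability at most $1/10$. The rule may be randomized. A class is PAC learnable exactly when $s(\mathcal F)$ is finite.

**Theorem 4.** *Suppose that $s=s(\mathcal F)<\infty$ and $\varepsilon\le1$.*

1. *There is an $(\varepsilon,\delta)$-private learner for realizable $\sigma$-smooth distributions with $n=\widetilde O(s/(\alpha\varepsilon))$ and $m=\widetilde O(s/(\sigma\alpha))$.*
2. *Let $\alpha\le1/20$ and $\delta\le\varepsilon$. Any $(\varepsilon,\delta)$-private learner with expected error at most $\alpha$ on all realizable distributions needs $n\ge(s-1)/(1200\alpha\varepsilon)$. This holds even for $\mu=\nu_x$ and arbitrarily large $m$.*
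3. *There is an $(\varepsilon,\delta)$-private agnostic learner for $\sigma$-smooth distributions with $n$ and $m$ polynomial in $s,1/\alpha,1/\beta,1/\sigma,1/\varepsilon$ and $\log(1/\delta)$.*

Taking $\beta=\alpha$ shows that the first two parts match, up to logarithmic factors, for every class with $s\ge2$. Binary classes have $s=\Theta(d)$, so the private sample size in Theorem 3 is also optimal up to logarithmic factors as a function of $d$. The proof of Theorem 4 is in Appendix D.

## Appendix A: Oracle Efficiency of Algorithm 2

We minimize $G_t$ by projected subgradient descent in $\ell_2(U)$, starting from zero. At a point $\rho$, two oracle calls find $r\in\mathcal R$ and $\chi\in\{\pm1\}$ maximizing $\chi(P_n-\hat\rho_t-\rho)(r)$. The vector
$$2\eta\rho-\chi\,\big(r(Z_j,y)\big)_{(j,y)\in U}$$
is a subgradient. Its norm is at most $M=4\eta+\sqrt{mB}$, and it introduces at most $mB$ new nonzero entries.

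The projection of a finitely supported $z$ onto $C_t$ is $(z-\tau)_+\mathbf 1_{U_t}$, for the least $\tau\ge0$ that meets the mass constraint. It can be computed by sorting, and it does not enlarge the support. Only pairs in the support need to be tested for membership in $U_t$. Tossing and storing their coins on demand gives the same output law as tossing all coins in advance.

Every point of $C_t$ has Euclidean norm at most $2$. The standard subgradient bound shows that the average of $N$ iterates, with step size $2/(M\sqrt N)$, has error at most $2M/\sqrt N$. Thus $N=\lceil4n^2M^2\rceil$ iterations suffice on every input. ∎

## Appendix B: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Repeating the point $x_i$ exactly $N_i$ times produces a Gaussian coefficient of variance $N_i$. By rational approximation, the hypothesis therefore gives $\mathbb E\sup_f\sum_ig_ia_if(x_i)\le\sqrt d\|a\|_2$ for all $a$. Passing to signs and absolute values costs a constant factor. By contraction, the rewards
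$$r_f(x,t)=1-|f(x)-t|/2,\qquad t\in[-1,1],$$
have complexity $O(d)$.

Let $\ell$ be the loss. For each label $y$, let $\pi_y$ be the distribution on $[-1,1]$ whose distribution function on $[-1,1)$ is $\frac12(1+\partial_+\ell(t,y)/\lambda)$. Comparing derivatives shows that
$$\ell(p,y)=c_y+\lambda\,\mathbb E_{t\sim\pi_y}|p-t|$$
for a constant $c_y$.

Replace each private label $y$ by an independent draw from $\pi_y$, rounded to a grid of spacing at most $\alpha/(4\lambda)$. This acts on each record separately, so it preserves privacy. It changes excess risk by at most $\alpha/4$. Now apply Theorem 2 with $B=O(\lambda/\alpha)$ and accuracy $\alpha/(4\lambda)$. The oracle calls minimize signed sums of absolute losses, which the oracle of [BBDSW24] permits. ∎

*Proof of Corollary 2.* Regard a whole example $(z,b)$, with $b\in\{0,1\}$, as a label attached to a single dummy feature. Public data is then trivial to generate.

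The rewards $b\,\mathbf 1[z\in f]$ are $B$-sparse and have VC dimension at most $d$. On half of the sample, Theorem 2 finds $W\in\mathcal F$ that misses positive examples of total mass at most $\alpha/2$.

On the other half, apply Theorem 2 to the rewards
$$\mathbf 1[z\in W]\cdot\mathbf 1\big[b=\mathbf 1[z\in f]\big].$$
These are also $B$-sparse and have VC dimension at most $d$. Their oracle reduces to the signed-weight oracle for $\mathcal F$. If $f$ is the output, then $f\cap W$ has error at most $\alpha/2$ inside $W$ and at most $\alpha/2$ outside it. ∎

## Appendix C: Boosting and Proof of Theorem 3

**Lemma 6.** *Set $R=\lceil\log_{4/3}(2/\alpha)\rceil$ and $H=2R/\alpha$. Suppose that a $(1,\delta)$-private algorithm uses $n_0$ private and $m_0$ public samples. Suppose that on every realizable $\sigma/(2H)$-smooth distribution, it has error at most $1/12$ with probability $1-\beta/(2R)$.*

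*Then $R$ calls to it give a $(1,\delta)$-private $(\alpha,\beta)$-learner for realizable $\sigma$-smooth distributions, using $O(RH(n_0+\log(R/\beta)))$ private and $Rm_0$ public samples.*

*Proof.* Start with the weight function $u_0\equiv1$. In round $t$, take fresh public data and a fresh private block of size $O(H(n_0+\log(R/\beta)))$. Accept each record $(x,y)$ with probability $(1+u_{t-1}(x,y))/(2H)$. Take the first $n_0$ accepted records, padding with a fixed record if necessary. Shuffle them and run the given algorithm to obtain $h_t$. Then set
$$\tilde u_t(x,y)=\tfrac23\,u_{t-1}(x,y)\,4^{\mathbf 1[h_t(x)\ne y]},\qquad u_t=\tilde u_t\,\mathbf 1[\tilde u_t\le H].$$
Output the plurality vote of $h_1,\dots,h_R$.

*Privacy.* Each record is used in one round. With the acceptance coins fixed, replacing it changes at most one element of that round's input multiset. The whole algorithm is therefore $(1,\delta)$-private.

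*Accuracy.* Accepted records follow a realizable distribution with density $(1+u_{t-1})/(1+\mathbb E_\nu u_{t-1})\le2H$ with respect to $\nu$. The acceptance probability is at least $1/(2H)$. Hence, with probability $1-\beta$, no round needs padding and every $h_t$ has error at most $1/12$ on its own distribution.

On this event, $\mathbb E_\nu u_{t-1}\le1$ implies $\mathbb E_\nu[u_{t-1}\mathbf 1[h_t(x)\ne y]]\le1/6$. It follows that $\mathbb E_\nu\tilde u_t\le\frac23(1+3\cdot\frac16)=1$, and by induction this holds in every round.

By Markov's inequality, the examples whose weight is ever set to zero have mass at most $R/H=\alpha/2$. Any other example misclassified by the vote has $u_R\ge(4/3)^R\ge2/\alpha$. These examples also have mass at most $\alpha/2$. ∎

Theorem 3 follows by applying Lemma 6 to Theorem 2 at accuracy $1/12$, and then using (F3). ∎

## Appendix D: Proof of Theorem 4

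### D.1 Compression

We use two standard facts [LW86, DMY16].

**Existence.** For every $N\ge2$ there are $\kappa=O(s\log N)$ and a map $\mathsf{Rec}$ from $\kappa$-tuples of examples to predictors with the following property. Every nonempty realizable multiset $Q$ of size at most $N$ contains a tuple, with repetition allowed, whose reconstruction $h_Q$ is correct on all of $Q$. We fix one such $h_Q$ for each $Q$.

To see this, derandomize the rule defining $s$ by predicting its most likely label. Its error is then at most $1/5$. By the minimax theorem, some distribution over $s$-tuples from $Q$ predicts each example of $Q$ correctly with probability at least $4/5$. A plurality vote of $O(\log N)$ draws is correct on all of $Q$ with positive probability.

**Generalization.** Let $\phi_1,\dots,\phi_M$ be fixed $[0,1]$-valued functions of a $\kappa$-tuple and an example. Take an i.i.d. sample of size $N\ge C\zeta^{-2}(\kappa\ln N+\ln(2M/\beta))$. With probability $1-\beta$, for every $i$ and every tuple $S$ from the sample, the empirical and true means of $\phi_i(S,\cdot)$ differ by at most $\zeta$. This is Hoeffding's inequality on the remaining examples, with a union bound over indices.

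### D.2 The Realizable Upper Bound

By Lemma 6 and (F3), it suffices to give a $(1,\delta)$-private learner with error $1/12$, using $\widetilde O(s)$ private and $\widetilde O(s/\sigma)$ public samples. We bound the failure probability by $O(\beta)$, which suffices after rescaling $\beta$. We may assume that $\delta\le\beta\le1/2$.

Let $c=1/180$. For sufficiently large constants $C_1,C_2$, choose
$$K\ge C_1\big(\kappa\ln n+\ln(1/\beta)\big),\qquad m=\lceil4K/\sigma\rceil,\qquad n\ge C_2K\big(\ln m+\ln^2(K/\delta)\big),$$
where $\kappa=O(s\log n)$. These conditions have a solution with $K,n=\widetilde O(s)$.

For $J\in[m]^K$ and $v\in\mathcal Y^K$, define two costs.

- $a(J,v)$ is the least number of records that must be deleted from $\mathcal D$ so that the following holds. Every realizable multiset $Q$ of at least $(1-c)n$ remaining records has $h_Q(Z_{J_i})\ne v_i$ for at most $2cK$ indices $i$.
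- $b(J,v)$ is the maximum, over $I\subseteq[K]$ with $|I|\ge(1-12c)K$, of the fewest mistakes on $\mathcal D$ made by a predictor reconstructed from $\{(Z_{J_i},v_i):i\in I\}$.

Both have sensitivity one. For $a$, add the changed record to the deleted set. For $b$, the predictors being compared do not depend on $\mathcal D$.

**The learner.**

1. Choose $J$ by the $\frac12$-private exponential mechanism with cost $\min_v\max\{a(J,v),\,b(J,v)-13cn\}$.
2. For a finitely supported distribution $\pi$ on $\mathcal Y^K$, let $x(\pi)_{i,y}=\pi(v_i=y)$. Minimize
$$\mathbb E_{v\sim\pi}\,a(J,v)+\frac{c^2n}{8K}\|x(\pi)\|_2^2$$
to additive error one. Apply Algorithm 1 to $x(\pi)$, with $\theta=\frac12$ and with $L$ as in Lemma 3 for $S=K$ and $\delta_0=\delta$. Let $\Gamma$ be the set of examples $(Z_{J_i},y)$ with positive output.
3. On $n$ fresh records, use the $1$-private exponential mechanism to select among the at most $(8K)^\kappa$ predictors reconstructed from $\Gamma$. If $\Gamma$ is empty, output a fixed predictor.

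**Privacy.** By Lemma 2, the squared sensitivity of $x(\pi)$ is at most $48K/(c^2n)$. By Lemma 3 and the choice of $n$, step 2 is $(\frac12,\delta)$-private. Step 3 uses disjoint records. The learner is therefore $(1,\delta)$-private.

**Accuracy.** Let $A$ be a hidden sample of size $K$. Consider predictors reconstructed from

- (i) examples of $\mathcal D$;
- (ii) examples of $A$;
- (iii) public points labeled by a single predictor of type (i).

By the generalization bound, with probability $1-O(\beta)$, all three types have error on $\mathcal D$ within $c/2$ of their true error. For type (iii), condition on the public sample and take $M=m^\kappa$. Likewise, types (i) and (ii) have error on $A$ within $c/2$ of their true error.

Let $(J^\star,v^\star)$ describe $A$. If $Q\subseteq\mathcal D$ and $|Q|\ge(1-c)n$, then $h_Q$ errs on at most a $2c$ fraction of $A$. Thus $a(J^\star,v^\star)=0$. If $Q\subseteq A$ and $|Q|\ge(1-12c)K$, then $h_Q$ errs on at most a $13c$ fraction of $\mathcal D$. Thus $b(J^\star,v^\star)\le13cn$.

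By (F2), the selected $J$ therefore has a labeling $v^\circ$ with
$$a(J,v^\circ)\le c^2n/8,\qquad b(J,v^\circ)\le13cn+c^2n/8 .$$
Comparing $\pi$ with the point mass at $v^\circ$ gives $\mathbb E_\pi a(J,v)\le c^2n/2$. Hence $a(J,v)\le cn/2$ with $\pi$-probability at least $1-c$.

For such a $v$, delete the records witnessing both $a(J,v)$ and $a(J,v^\circ)$. The remainder $Q$ is realizable and has at least $(1-c)n$ records. Both labelings are within $2cK$ of the predictions of $h_Q$, so they differ in at most $4cK$ positions. It follows that
$$\sum_{i=1}^K\big(1-x(\pi)_{i,v_i^\circ}\big)\le5cK .$$
At most $10cK$ of the entries $x(\pi)_{i,v_i^\circ}$ are below $\frac12$. By Lemma 3, with probability $1-\delta$, all the others are released.

Let $Q^\circ$ be the remainder of $\mathcal D$ after the deletion witnessing $a(J,v^\circ)$. Let $I$ be the set of positions where $(i,v_i^\circ)$ is released and $v_i^\circ=h_{Q^\circ}(Z_{J_i})$. Then $|I|\ge(1-12c)K$.

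By the bound on $b$, some predictor reconstructed from these positions makes at most $13cn+c^2n/8$ mistakes on $\mathcal D$. It is of type (iii), so its true error is at most $14c$. By (F2) and Hoeffding's inequality, step 3 returns a predictor with error at most $15c=1/12$. ∎

### D.3 The Lower Bound

Set $q=\lceil1200\alpha\varepsilon n\rceil$. We construct a prediction rule that uses $q$ examples.

Given labeled examples indexed by $0,\dots,q-1$ and a test point indexed by $q$, put mass $1-20\alpha$ on index $0$ and mass $20\alpha/q$ on each other index. Draw public and private samples from this distribution. The label at index $q$ is unknown, so replace each private copy of that example by example $0$. Run the private learner and predict at the test point.

Consider first the ideal run, which makes no replacements. Examples $1,\dots,q$ are exchangeable and carry total mass $20\alpha$. The ideal run therefore errs at the test point with probability at most $1/20$.

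Each replacement changes the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The expected number of replacements is $20\alpha n/q$. The actual rule thus errs with probability at most
$$\frac1{20}+\frac{60\alpha\varepsilon n}{q}\le\frac1{10}.$$
Hence $s\le q\le1200\alpha\varepsilon n+1$. ∎

### D.4 The Agnostic Upper Bound

We use a teacher ensemble as in [BTT18], with each teacher proposing a list of labels. As before, we bound the failure probability by $O(\beta)$ and assume $\delta\le\beta$.

Fix $f^\star\in\mathcal F$ with error within $\alpha/4$ of the infimum. Take a hidden sample $A$ of size $K=\widetilde O(s/\alpha^2)$, with $m=O(K/\sigma)$. Choose $K$ so that $f^\star$ and all predictors reconstructed from $A$ have empirical error within $\alpha/8$ of their true error. Set $\zeta=\beta/K$ and $b=\lceil2/\zeta\rceil$.

Give each of $t$ teachers a separate private block of size $N=\widetilde O(bs/\zeta^2)$. A teacher repeats the following step $b$ times. It takes a largest realizable subset $Q$ of the records that none of its predictors labels correctly, and adds $h_Q$ to its predictors. If $Q$ is empty, it adds any predictor reconstructed from its block. Let $\mathcal L(x)$ be its set of predictions at $x$.

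At most $N/b$ of the block's records satisfy $f^\star(x)=y\notin\mathcal L(x)$. Otherwise, each of the $b$ steps would have covered more than $N/b$ new records. The list function is determined by $b\kappa$ records. By the generalization bound, with probability $1-\beta$, every teacher satisfies
$$\nu\big(f^\star(x)=y\notin\mathcal L(x)\big)\le\zeta .$$

Let $p_{j,y}$ be the fraction of teachers with $y\in\mathcal L(Z_j)$. This vector has $\ell_1$-norm at most $mb$ and $\ell_2$-sensitivity at most $\sqrt{2mb}/t$. For some $t=\widetilde O(\sqrt{mb})$, Lemma 3 gives a $(\frac12,\delta)$-private release of at most $8mb$ pairs. With probability $1-\delta$, it includes every pair with $p_{j,y}\ge\frac12$.

The hidden sample is independent of the teachers. By Markov's inequality, each hidden example has probability at most $2\zeta$ of being labeled correctly by $f^\star$ while having $p_{j,y}<\frac12$. With probability $1-O(\beta)$, the release therefore contains the entire multiset $Q^\star$ of hidden examples on which $f^\star$ is correct.

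If $Q^\star$ is empty, then $f^\star$ has accuracy at most $\alpha/8$, and any output suffices. Otherwise, $h_{Q^\star}$ is one of the at most $(8mb)^\kappa$ predictors reconstructed from the release. Its error exceeds that of $f^\star$ by at most $\alpha/4$. The $1$-private exponential mechanism on a fresh block of $\widetilde O(s/\alpha^2)$ records selects a predictor within a further $\alpha/2$.

The blocks are disjoint, so the learner is $(1,\delta)$-private. Applying (F3) completes the proof. ∎
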